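# The Critical Sample Size of Sampling-and-Classification: A Phase Transition for the Smallest Covering Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-and-classification (SAC) algorithms optimize by repeatedly learning a sublevel set and sampling from the learnt region. Their usual analysis requires at least as many samples per iteration as the VC-dimension. This paper asks how many are actually needed. For the learner of Yu and Qian that returns the smallest sphere covering the positive examples in $\mathbb R^n$, the answer is asymptotically $\sqrt{2\pi n}$. Below this size, no objective function and no way of labeling can steer the search to a prescribed point, and we determine the best attainable distance. Above it, preset thresholds minimize the Sphere function to level $\alpha^*$ in $O(n\ln\frac1{\alpha^*})$ queries, which is optimal for binary labels. No condition on the classification error is assumed, and the learnt spheres cover only an exponentially small part of the sublevel sets. For median thresholds, we also find the critical size on convex quadratic functions as an explicit function of the spectrum, and show that its worst case over smooth functions of condition number $\kappa$ is $\Theta(\kappa\sqrt n)$.

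## 1 Introduction

Many evolutionary algorithms alternate between drawing solutions and fitting a model to the good ones. Yu and Qian [1] studied the case in which the model is a binary classifier, giving the *sampling-and-classification* (SAC) algorithms. On the Sphere function they obtained $O(n\log\frac1{\alpha^*})$ queries by assuming a learner that meets two conditions, *error-target independence* and *one-side-error*. They also used one explicit learner, the smallest sphere covering the positive examples, but obtained for it only a polynomial speedup over uniform search, on their Spike functions. They suggested that accurate learning may be unnecessary.

Later work has taken two directions. The bounds for RACOS and its successors [2, 3, 4] depend on assumed properties of the learnt hypotheses, such as their overlap with the target. Hashimoto, Yadlowsky and Duchi [5] avoid such assumptions by selective classification. Their guarantee needs a batch larger than the VC-dimension to remove a constant fraction of the volume, so on the Sphere function it is of order at least $n^2\log\frac1{\alpha^*}$. Neither direction says what a concrete learner does with far fewer samples than the VC-dimension.

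We ask for the smallest sample size $m$ with which the covering-sphere learner still optimizes. Write $m\sim\gamma\sqrt{2\pi n}$.

- For $\gamma<1$, the spheres collapse at a positive distance from any prescribed target, however the samples are labeled. The best attainable distance has a closed form (Theorem 1).
- For $\gamma>1$, preset thresholds solve the Sphere function in $(\pi\gamma^2+o(1))\,n\ln\frac2{\alpha^*}$ queries (Theorem 2).
- With median thresholds, convex quadratic functions show the same transition at an explicit value $\gamma_A$ (Theorem 3). For all smooth functions of condition number $\kappa$, a value $\gamma=O(\kappa)$ suffices (Theorem 4).

The mechanism has precedents. Robertson [6] described the competition between selection and the loss of variance in a finite population, including the advantage of selecting one half. Related square-root scalings are known for discrete estimation-of-distribution algorithms [7, 8], and premature convergence of a continuous one was analyzed in [9]. We use the fact that a few high-dimensional points form a nearly regular simplex [10], and our one-step expansion is akin to the progress-rate calculations for evolution strategies [11]. Methods with explicit step-size control already converge linearly with linear or nearly linear dependence on $n$, and their dependence on $\kappa$ is better than ours [12, 13]. To our knowledge, the new results here are the sharp thresholds, the lower bound for all labelings, and the optimal query order for a SAC algorithm with no assumption on its errors.

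Section 2 defines the algorithm and analyzes one iteration. Section 3 proves the phase transition, and Section 4 concludes.

## 2 The Covering-Sphere Algorithm

Let $B(c,r)$ be the closed ball with center $c$ and radius $r$, and let $D_\alpha=\{x:f(x)\le\alpha\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. As in the probable-absolute-approximate complexity of [1], we count the queries made until one falls in $D_{\alpha^*}$.

Throughout, $n\to\infty$ and $m/\sqrt{2\pi n}\to\gamma\in(0,\infty)$. *With high probability* means with probability at least $1-\exp(-n^{1/4})$ for all large $n$. We allow any level $\alpha^*$ with $\exp(-\exp(n^{1/4}))\le\alpha^*\le\frac12$, and set $T=\lceil n\exp(n^{1/4})\rceil$. The bounds implicit in $o(\cdot)$ and $O(\cdot)$ are deterministic. They may depend on fixed parameters such as $\gamma$, but not on the iteration or the labels.

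### 2.1 The Algorithm

**Algorithm 1.** Start from $B_0=B(c_0,1)$. For $t=0,1,2,\dots$:

1. Query $x_1,\dots,x_m$, drawn independently and uniformly from $B_t=B(c_t,r_t)$.
2. Let a *labeling rule* choose the set $P\subseteq\{1,\dots,m\}$ of positive examples.
3. Let $B_{t+1}$ be the smallest ball containing $\{x_i:i\in P\}$. If $P$ is empty, let $B_{t+1}=B_t$.

This is the SAC algorithm of [1] with the learner $\mathcal L_{spike}$ and balancing parameter $\lambda=1$, in an unconstrained setting: the search starts from a ball, and the balls are not cut by a domain boundary. The unit initial radius is a choice of scale.

A labeling rule may depend on anything, including the history and the location of the optimum. Two rules are of particular interest:

- The **preset rule** labels $x_i$ positive if $f(x_i)\le\alpha_t:=2e^{-2t/m}$.
- The **median rule** labels the $\lceil m/2\rceil$ best samples positive. It is unaffected by strictly increasing transformations of $f$.

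The Sphere function is $f(x)=\|x-x^*\|^2$.

### 2.2 One Iteration

We drop the index $t$ and use a prime for the next iteration. Write $x_i=c+ru_i$, with $u_i$ uniform in the unit ball. For a unit vector $e$ chosen before sampling, put
$$\xi_i=\sqrt n\,\langle u_i,e\rangle,\qquad \Gamma(P)=\frac1{\sqrt n}\sum_{i\in P}\xi_i,\qquad E_\zeta=\{i:\xi_i\ge-\zeta\}.$$
Let $\eta=n^{-1/16}$.

**Lemma 1.** *Given the past, the following hold with probability $1-\exp(-\Omega(n^{3/8}))$.*

*(a) Every $\|u_i\|^2$ lies in $[1-\eta/m,1]$, and the Gram matrix of $u_1,\dots,u_m$ has all its eigenvalues in $[1-\eta,1+\eta]$.*

*(b) $\sum_i\xi_i^2\le2m$.*

*(c) Uniformly in $\zeta\in[-\infty,\infty]$, we have $|E_\zeta|=m(\Phi(\zeta)+o(1))$ and $\Gamma(E_\zeta)=\frac m{\sqrt n}(\varphi(\zeta)+o(1))$.*

*Proof.* First, $\Pr(\|u_i\|^2<1-\eta/m)\le e^{-\eta n/(2m)}$. Write $u_i=\|u_i\|\,g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i$. The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+h$ of $\sqrt n$ with probability at least $1-2e^{-h^2/2}$ [14], and then so do its column norms. Taking $h=n^{1/4}$ proves (a).

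The density of $\xi_i$ is proportional to $(1-x^2/n)_+^{(n-1)/2}$. It converges to $\varphi$ and is $O(e^{-x^2/4})$. Bernstein's inequality therefore gives (b). For a single $\zeta$, it also puts the averages of $1[\xi_i\ge-\zeta]$ and $\xi_i1[\xi_i\ge-\zeta]$ within $\eta$ of their means, except with probability $e^{-\Omega(\eta^2m)}$. These means converge uniformly to $\Phi(\zeta)$ and $\varphi(\zeta)$.

Apply this on a grid of $O(1/\eta)$ points, including $\pm\infty$, whose $\Phi$-values are at most $\eta$ apart. By (b) and the Cauchy–Schwarz inequality,
$$|\Gamma(P_1)-\Gamma(P_2)|\le\sqrt{2m|P_1\Delta P_2|/n}.\tag{1}$$
Monotonicity of $E_\zeta$ and (1) extend (c) from the grid to all $\zeta$. ∎

We call such an iteration *typical*. With high probability, iterations $0,\dots,T$ are all typical, and our proofs work on this event. By (1), $\Gamma$ is bounded, and changing $o(m)$ indices changes it by $o(1)$. Since $E_0$ maximizes $\Gamma$,
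$$\Gamma(P)\le\gamma+o(1)\ \text{ for all }P,\qquad \Gamma(P^*)=\gamma+o(1)\ \text{ for some }P^*\text{ of size }\lceil m/2\rceil.\tag{2}$$

Next we show that the center of the covering sphere is close to the centroid of the positive examples, for all labelings at once.

**Lemma 2.** *In a typical iteration, let $P$ have size $k\ge1$, and let $B(z,R)$ be the smallest ball containing $\{u_i:i\in P\}$. Then $z=\sum_{i\in P}w_iu_i$ for a probability vector $w$ supported on boundary points of this ball, and*
$$\|w\|^2=\frac{1+o(1)}k,\quad \|z\|^2=\frac{1+o(1)}k,\quad R^2=1-\frac{1+o(1)}k,\quad \langle z,e\rangle=\frac{\Gamma(P)+o(1)}k.$$

*Proof.* The center lies in the convex hull of the points on the boundary, since otherwise moving it toward that hull would reduce the radius. This gives $w$.

For any probability vector $v$ on $P$, put $z_v=\sum v_iu_i$ and $W(v)=\sum v_i\|u_i\|^2-\|z_v\|^2$. For every $y$,
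$$\sum v_i\|u_i-y\|^2=W(v)+\|z_v-y\|^2.\tag{3}$$
Taking $y=z$ gives $W(w)=R^2\ge W(\bar w)$, where $\bar w$ is uniform on $P$. By Lemma 1(a),
$$1-(1-\eta)\|w\|^2\ \ge\ R^2\ \ge\ 1-\frac{1+2\eta}k.$$
Hence $1/k\le\|w\|^2\le(1+4\eta)/k$ for large $n$, which yields the first three estimates.

Moreover, $\|w-\bar w\|^2=\|w\|^2-1/k\le4\eta/k$. By Lemma 1(b),
$$|k\langle z,e\rangle-\Gamma(P)|\le k\sqrt{4\eta/k}\,\sqrt{2m/n}=O(\sqrt\eta).\qquad∎$$

For a target $x^*$, define
$$\rho=\|c-x^*\|,\qquad s=\rho/r,\qquad Q=r^2+\rho^2,\qquad d_i=\|x_i-x^*\|^2.$$
Unless stated otherwise, $e$ points from $c$ to $x^*$, and is arbitrary if $c=x^*$.

**Lemma 3.** *In a typical iteration with $r>0$, there are $\epsilon_i\in[0,\eta/m]$ such that*
$$d_i=Q-r^2\big(2s\xi_i/\sqrt n+\epsilon_i\big)=(1+o(1))Q.\tag{4}$$
*If $k=|P|\ge1$, then $Q'=\sum_{i\in P}w_id_i$, and*
$$r^2-r'^2=\frac{r^2}k(1+o(1)),\qquad Q-Q'=\frac{r^2}k\big(2s\Gamma(P)+o(1+s)\big).\tag{5}$$
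*If also $s=O(1)$ and $k=\Omega(m)$, then*
$$s'^2-s^2=\frac{1-2s\Gamma(P)+s^2+o(1)}k.\tag{6}$$
*For the median rule on the Sphere function, $s\Gamma(P)=\gamma s+o(1+s)$.*

*Proof.* Expanding the square gives the first equality in (4), with $\epsilon_i=1-\|u_i\|^2$. The second uses $|\xi_i|\le\sqrt{2m}$ and $2sr^2\le Q$. The formula for $Q'$ is (3), rescaled.

Equation (5) follows from Lemma 2, because $r'=rR$ and $\rho'^2=\rho^2-2\rho r\langle z,e\rangle+r^2\|z\|^2$. Equation (6) then follows from $1+s^2=Q/r^2$.

On the Sphere function, the median rule minimizes $\sum_{i\in P}d_i=kQ-r^2(2s\Gamma(P)+O(\eta))$ among sets of its size. Comparing with $P^*$ and using (2) proves the last claim. ∎

The lemma suggests where the transition lies. With $\Gamma=\gamma$ and time step $1/k$, it approximates
$$\frac{d(r^2)}{d\tau}=-r^2,\qquad \frac{d(\rho^2)}{d\tau}=r^2-2\gamma\rho r.$$
After a change of time this is the damped oscillator $\ddot r+2\gamma\dot r+r=0$, with $\rho=-\dot r$. Below the critical damping $\gamma=1$, the radius reaches zero while $\rho$ is still positive. The proofs below work directly with the discrete process.

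## 3 Small Samples vs. Sufficient Samples

### 3.1 A Collapse Condition

**Condition 1 (Collapse).** A pair $(\gamma,\sigma)$ with $\sigma\ge0$ satisfies the collapse condition if $1-2\gamma s+s^2>0$ for all $s\ge\sigma$. Equivalently, either $\gamma<1$, or $\gamma\ge1$ and $\sigma>\gamma+\sqrt{\gamma^2-1}$.

For such a pair, the following integral is finite:
$$I(\sigma)=\int_\sigma^\infty\frac{4\gamma s^2\,ds}{(1+s^2)(1-2\gamma s+s^2)}.$$

**Theorem 1.** *Fix $(\gamma,\rho_0)$ satisfying Condition 1 and a point $x^*$ at distance $\rho_0$ from $c_0$. Let $\Lambda=(1+\rho_0^2)e^{-I(\rho_0)}>0$.*

*(i) For any labeling rule, with high probability, every query $x$ in the first $T$ iterations has $\|x-x^*\|^2\ge\Lambda-o(1)$. If the rule never returns an empty set, this holds for the entire infinite run.*

*(ii) For the median rule on the Sphere function, with high probability, the infimum of $f$ over all queries is $\Lambda+o(1)$.*

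*Proof.* Iterations with $P=\emptyset$ or $r=0$ change nothing. For the others, let $q=(Q-Q')/(r^2-r'^2)$. Put $q_\pm(s)=2\gamma s\pm\varepsilon(1+s)$. Here $\varepsilon>0$ is fixed and so small that $1+s^2-q_+(s)$ is at least a positive constant times $1+s^2$ on $[\rho_0,\infty)$. By (2) and (5), $q\le q_+(s)$ for large $n$.

A step can be large when $P$ is small, so we interpolate. Suppose $s\ge\rho_0$ at the start of a step, and move along the segment $(r^2-h,\,Q-qh)$ from $(r^2,Q)$ to $(r'^2,Q')$. Define $s$ on the segment by $1+s^2=Q/r^2$. In terms of the moving values,
$$\frac{d(s^2)}{dh}=\frac{1+s^2-q}{r^2},\qquad -\frac{d\ln Q}{dh}=\frac q{r^2(1+s^2)}.$$
The quantity $r^2(1+s^2-q)=Q-qr^2$ is constant on the segment and positive at its start. Thus $s$ increases, so $s\ge\rho_0$ and $q\le q_+(s)$ remain true along the whole segment. Dividing the two derivatives gives
$$-\frac{d\ln Q}{ds}=\Psi(s,q):=\frac{2sq}{(1+s^2)(1+s^2-q)},$$
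and $\Psi$ is nondecreasing in $q<1+s^2$. Joining the segments,
$$\ln\frac{Q_0}{Q_t}\le\int_{\rho_0}^\infty\Psi(s,q_+(s))\,ds.$$
By dominated convergence, the right side tends to $I(\rho_0)$ as $\varepsilon\to0$. The argument can start at any iteration $t_1$: if $s_{t_1}\ge\sigma$ and $(\gamma,\sigma)$ satisfies Condition 1, then
$$Q_t\ge(1-o(1))\,Q_{t_1}e^{-I(\sigma)}\qquad(t_1\le t\le T).\tag{7}$$
With (4), this proves the first claim of (i).

Now suppose that $P$ is never empty. The radius never increases, and a typical iteration multiplies it by at most $1-\frac1{3m}$. Hence $\mathbb E r_t\le(1-\frac1{4m})^t$ for all $t$. By Markov's inequality, $\sum_{t\ge n}r_t\le1/n$ except with probability $e^{-\Omega(\sqrt n)}$. Since $c_{t+1}\in B_t$, every later query is then within $2/n$ of a query of iteration $n$. This completes (i).

For (ii), we have $k\ge m/2$, so $r^2$ and $Q$ change by factors $1+O(1/m)$ in each step. Thus $s$ changes by $o(1+s)$ along a segment, and Lemma 3 gives $q\ge q_-(s)$ throughout it. Therefore
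$$\ln\frac{Q_0}{Q_n}\ge\int_{\rho_0}^{s_n}\Psi(s,q_-(s))\,ds.$$
Since $r_n=o(1)$ and $Q_n\ge\Lambda-o(1)$, we have $s_n\to\infty$. Letting $\varepsilon\to0$ gives $Q_n\le\Lambda+o(1)$, and (4) finishes the proof. ∎

Part (i) also covers algorithms that use fewer than $m$ samples in some or all iterations, because a rule may ignore samples.

For $\gamma<1$, write the integrand of $I$ as $\frac{2s}{1-2\gamma s+s^2}-\frac{2s}{1+s^2}$. With $\omega=\sqrt{1-\gamma^2}$, integration gives
$$\Lambda=(1-2\gamma\rho_0+\rho_0^2)\exp\Big(-\frac{2\gamma}\omega\Big(\frac\pi2+\arctan\frac{\gamma-\rho_0}\omega\Big)\Big).$$
In particular, for $\rho_0<1$ we have $\ln\frac1\Lambda\sim2\pi/\sqrt{1-\gamma^2}$ as $\gamma\uparrow1$.

### 3.2 Acceleration above the Critical Size

**On the Sphere Function Class.** For the median rule, Condition 1 is exact apart from boundary cases.

**Proposition 1.** *Fix $\gamma>1$ and $\rho_0<\gamma+\sqrt{\gamma^2-1}$. With high probability, the median rule first reaches level $\alpha^*$ on the Sphere function after $(\pi\gamma^2+o(1))\,n\ln\frac1{\alpha^*}+O(n)$ queries.*

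*Proof.* Choose $\sigma>\rho_0$ strictly between the roots of $1-2\gamma s+s^2$. By Lemma 3, while $s\le\sigma$, the value $s^2$ changes by $O(1/m)$ per iteration, and it decreases when $s$ is in a fixed neighborhood of $\sigma$. Thus $s_t\le\sigma$ for all $t\le T$. By (4) and (5), the queries of iteration $t$ have values $\Theta(r_t^2)$, where $r_t^2=e^{-(2+o(1))t/m}$. The claim follows from $m^2/2=(\pi\gamma^2+o(1))n$. ∎

Beyond the critical size, a larger $\gamma$ therefore only slows the search.

In [1] the thresholds are fixed in advance. They could then fall faster than the sphere can follow, leaving no positive examples. We show that the preset rule nevertheless has the same critical size.

**Theorem 2.** *Fix $\gamma>1$. For every Sphere function with $x^*\in B_0$, with high probability, the preset rule reaches level $\alpha^*$ within*
$$(\pi\gamma^2+o(1))\,n\ln\frac2{\alpha^*}$$
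*queries.*

*Proof.* It suffices to show that $P$ is nonempty in every iteration up to $T$, since $\alpha_t\le\alpha^*$ at $t=\lceil\frac m2\ln\frac2{\alpha^*}\rceil$. Define
$$b=\frac{\alpha}{r^2},\qquad y=\frac{\sqrt n\,(\alpha-Q)}{2r^2},\qquad\text{so that}\quad 1+s^2=b-\frac{2y}{\sqrt n}.$$
For a small fixed $\varepsilon\in(0,\frac14]$, we prove that from some iteration $t_0\le m/10$ on,
$$s\ge\frac1{5\gamma},\qquad y\ge-1,\qquad b\le2+\varepsilon.\tag{8}$$

*Start.* If $\rho_0\ge\frac12$, then (8) holds at $t_0=0$, with $b=2$. Otherwise take $t_0=\lfloor m/10\rfloor$, so that $\alpha_t>1.6$ for $t\le t_0$. When all samples are positive, Lemma 1(c) gives $\Gamma(P)=o(1)$, and (5) changes $Q$ by $o(Q/m)$. By induction and (4), we have $Q_t=Q_0+o(1)\le1.25+o(1)$ and all samples are positive up to $t_0$. Hence $r_{t_0}^2=e^{-1/10}+o(1)$. At $t_0$ this gives $s^2\ge e^{1/10}-1-o(1)>0.09$, $y\ge0$ and $b\le2$.

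*One step.* Assume (8), which implies $s\le2$. Put $\zeta=y/s\ge-5\gamma$. By (4), $E_\zeta\subseteq P\subseteq E_{\zeta+o(1)}$. Lemma 1(c) and (1) give
$$k=m(\Phi(\zeta)+o(1))=\Omega(m),\qquad \Gamma(P)=\frac m{\sqrt n}(\varphi(\zeta)+o(1)).$$
In particular, $P$ is nonempty.

Let $M(\zeta)=\zeta+\varphi(\zeta)/\Phi(\zeta)$. This is the mean of an $N(\zeta,1)$ variable conditioned to be positive. It is positive and increasing, and $M(0)=2/\sqrt{2\pi}$. From (5) and $\alpha'=\alpha e^{-2/m}$,
$$y'\ge sM(y/s)-\frac b{\gamma\sqrt{2\pi}}-o(1),\qquad \ln\frac{b'}b=\frac{1/\Phi(\zeta)-2+o(1)}m.\tag{9}$$

*The bounds on $s$ and $y$.* By (2) and (6), $s^2$ changes by $O(1/m)$ and increases whenever $s\le\frac1{4\gamma}$. This preserves the first bound in (8). The second is preserved by (9), since $M>0$ and $b/(\gamma\sqrt{2\pi})<0.9$.

*The bound on $b$.* Let $\nu=\frac12M(0)(1-1/\gamma)\in(0,1)$. We claim that
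$$b\ge2\quad\Longrightarrow\quad y'\ge\min(y,0)+\nu.\tag{10}$$
If $y\ge2$, then (9) gives $y'\ge y-1\ge\nu$. If $y<2$, then $s=1+O(\varepsilon)+o(1)$, and (9) gives
$$y'\ge M(y)-M(0)/\gamma-O(\varepsilon)-o(1).$$
As $M$ increases and $\varphi/\Phi$ decreases, $M(y)\ge\min(y,0)+M(0)$. This proves (10) for small enough $\varepsilon$.

By (9), $b$ changes by $O(1/m)$ per iteration. Any maximal run of consecutive iterations with $b\ge2$ therefore starts with $b\le2+O(1/m)$. By (10), we have $y\ge\nu$ after its first $\lceil1/\nu\rceil+1$ iterations. For the rest of the run $\zeta\ge\nu/2$, so $b$ decreases by (9). Thus $b\le2+O(1/m)$ throughout, which closes the induction. ∎

The order of this bound is optimal, by the standard counting argument [15]. Consider any algorithm that observes one bit per query, and fix its random choices. Over all possible answers, its first $N$ queries involve fewer than $2^N$ points. Each point succeeds for at most a fraction $(\alpha^*)^{n/2}$ of the optima in $B_0$. Success probability $\frac12$ for every optimum thus needs $N\ge\frac n2\log_2\frac1{\alpha^*}-1$. For $\gamma$ near $1$ and small $\alpha^*$, Theorem 2 is within a factor of about $2\pi\ln2<4.4$ of this bound.

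The classifiers behind this performance are very inaccurate.

**Proposition 2.** *In the setting of Theorem 2, with high probability, for all $m/10\le t<T$,*
$$\operatorname{vol}(B_{t+1})\le\Big(1+\frac1{25\gamma^2}\Big)^{-n/2}\operatorname{vol}(D_{\alpha_t}).$$
*Moreover, whenever such an iteration has a negative example, the one-side-error condition $B_{t+1}\subseteq D_{\alpha_t}$ fails.*

*Proof.* By Lemma 3, $r'^2(1+s'^2)=Q'=\sum w_id_i\le\alpha_t$. With (8), this gives the first claim. If a sample is negative, then $\alpha_t\le(1+o(1))Q'$ by (4) and (5). The maximum of $f$ on $B_{t+1}$ is $Q'\big(1+\frac{2s'}{1+s'^2}\big)$. This exceeds $\alpha_t$ because $\frac1{5\gamma}\le s'\le2$. ∎

**On the Quadratic Function Class.** We now take sublevel sets that the learner cannot represent. Let $f(x)=(x-x^*)^\top A(x-x^*)$. Suppose the symmetric matrix $A$ has fixed eigenvalues $0<a_1<\dots<a_\ell$, with $\ell\ge2$, and multiplicities $(p_j+o(1))n$, with $p_j>0$. Put $V=\sum_jp_ja_j^2-(\sum_jp_ja_j)^2$ and
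$$\gamma_A=\min_{\theta>1/a_1}\ \frac\theta2\Big(\sum_j\frac{p_ja_j^2}{\theta a_j-1}+\frac V2\Big)^{1/2}.$$
The minimum is attained, since the expression diverges at both ends of the range. For a single eigenvalue the formula gives $1$.

**Theorem 3.** *Use the median rule. There is $\rho_A>0$, depending only on the $a_j$ and $p_j$, such that the following hold with high probability.*

*(i) If $\gamma>\gamma_A$ and $\rho_0\le\rho_A$, then level $\alpha^*$ is reached within $(\pi\gamma^2+o(1))\,n\ln\frac1{\alpha^*}+O(n)$ queries.*

*(ii) If $\gamma<\gamma_A$, then for any fixed $\rho_0$, all queries of the infinite run have values above a positive constant.*

*Proof.* Let $\Pi_j$ project onto the $j$-th eigenspace. Write $\Pi_j(x^*-c)=r\sqrt{v_j}\,e_j$, with $e_j$ a unit vector of that space, so that $s^2=\sum_jv_j$. We first derive the update of $v$ when $v$ is bounded.

*The update.* Let $\bar a=\operatorname{tr}A/n$, $\xi^{(j)}=\sqrt n\langle u,e_j\rangle$ and $Z=\frac{\sqrt n}2(u^\top Au-\bar a)$. Then
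$$f(c+ru)=f(c)+r^2\bar a-\frac{2r^2}{\sqrt n}Y,\qquad Y=\sum_ja_j\sqrt{v_j}\,\xi^{(j)}-Z.$$
The law of $(\xi^{(1)},\dots,\xi^{(\ell)},Z)$ does not depend on the state. With $u=\|u\|g/\|g\|$ as in Lemma 1, the differences
$$\xi^{(j)}-\langle g,e_j\rangle\qquad\text{and}\qquad Z-\frac{g^\top(A-\bar aI)g}{2\sqrt n}$$
tend to zero in probability. Apply the central limit theorem in an eigenbasis containing the $e_j$. The vector converges to independent centered normal variables with variances $1,\dots,1,V/2$.

Put $S(v)=(\sum_ja_j^2v_j+V/2)^{1/2}$. Since $V>0$ and the $\xi^{(j)}$ are uniformly integrable, we obtain, uniformly over bounded $v$,
$$\Pr(Y\ge0)\to\frac12,\qquad \mathbb E\big[\xi^{(j)}1[Y\ge0]\big]\to\frac{a_j\sqrt{v_j}}{\sqrt{2\pi}\,S(v)}.$$

We add three requirements to typicality. The sample averages of these variables are within $\eta$ of their means. Lemma 1(b) holds for every $e_j$. The Gram matrix of $\Pi_ju_1,\dots,\Pi_ju_m$ has eigenvalues $p_j+o(1)$. The two concentration inequalities used for Lemma 1 give these with the same probability bound.

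The positive set and $\{i:Y_i\ge0\}$ are nested, and their sizes differ by $o(m)$. By (1) and Lemma 2,
$$\langle z,e_j\rangle=\frac{\gamma a_j\sqrt{v_j}/S(v)+o(1)}k,\qquad \|\Pi_jz\|^2=\frac{p_j+o(1)}k.$$
Substituting in $R^2v_j'=v_j-2\sqrt{v_j}\langle z,e_j\rangle+\|\Pi_jz\|^2$ gives
$$v_j'-v_j=\frac{F_j(v)+o(1)}k,\qquad F_j(v)=(p_j+v_j)\Big(1-\frac{2\gamma\psi_j(v)}{S(v)}\Big),\qquad \psi_j(v)=\frac{a_jv_j}{p_j+v_j}.\tag{11}$$

For $\theta>1/a_1$, let $v_j^\theta=p_j/(\theta a_j-1)$. Then $\psi_j(v^\theta)=1/\theta$ for all $j$, and $\gamma_A=\min_\theta\theta S(v^\theta)/2$.

*Part (i).* Take a minimizing $\theta$ and let $\rho_A^2=\min_jv_j^\theta$. The process starts in the box $\prod_j[0,v_j^\theta]$, on which $S\le2\gamma_A/\theta$. On the face $v_j=v_j^\theta$,
$$F_j\le(p_j+v_j)(1-\gamma/\gamma_A)<0.$$
Since $F_j$ is continuous and the steps are $O(1/m)$, the process stays in the box up to iteration $T$. By (4), the queries have values $O(r_t^2)$, and we conclude as in Proposition 1.

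*Part (ii).* Let $\psi=\min_j\psi_j\in[0,a_1)$. If $\psi(v)>0$, then $v\ge v^\theta$ coordinatewise for $\theta=1/\psi(v)$. Hence $S(v)\ge2\gamma_A\psi(v)$ for all $v$. Every index $j$ attaining the minimum therefore has $F_j(v)\ge p_j(1-\gamma/\gamma_A)>0$.

Let $\sigma=2\gamma+1$, and suppose $s<\sigma$. Choose $j$ attaining the minimum at the *new* state $v'$. Since $F_j(v)=F_j(v')+o(1)$, equation (11) gives $v_j'-v_j=\Omega(1/m)$. The derivative of $\psi_j$ in $v_j$ is bounded below on bounded sets, so
$$\psi(v')=\psi_j(v')\ge\psi_j(v)+\Omega(1/m)\ge\psi(v)+\Omega(1/m).$$
As $\psi<a_1$, we reach $s\ge\sigma$ at some $t_1=O(m)$. Up to that time $Q\ge r^2=\Omega(1)$.

The pair $(\gamma,\sigma)$ satisfies Condition 1, so (7) keeps $Q=\Omega(1)$ up to $T$. The bound on $\sum_{t\ge n}r_t$ in the proof of Theorem 1 covers the remaining iterations. Equation (4) and $f(x)\ge a_1\|x-x^*\|^2$ finish the proof. ∎

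The requirement $\rho_0\le\rho_A$ can be met by enlarging the initial ball by a constant factor.

**On Smooth Functions.** Finally, a sample size of order $\sqrt n$ suffices without quadratic structure. The next class contains, after scaling, every smooth strongly convex function with minimum $0$ and condition number $\kappa$. It also contains non-convex functions.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Fix $\kappa\ge1$ and $\gamma\ge C\kappa$. Let $f$ have a $1$-Lipschitz gradient, satisfy $\|\nabla f\|^2\ge2f/\kappa$, and attain its minimum $0$ in $B_0$. With high probability, the median rule reaches level $\alpha^*$ within $(\pi\gamma^2+o(1))\,n\ln\frac{C\kappa}{\alpha^*}$ queries.*

*Proof.* Let $G=\|\nabla f(c)\|$, and now let $e$ point along $-\nabla f(c)$. Write
$$f(c+ru)=f(c)-rG\langle u,e\rangle+N(u).$$
The remainder $N$ is $r^2$-Lipschitz on the unit ball. By concentration on the ball [16, Section 5.2], $\sqrt n(N-\mathbb EN)/r^2$ is sub-Gaussian with an absolute constant. So, for an absolute constant $C_1\ge1$,
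$$\sum_i|N(u_i)-\mathbb EN|\le C_1\gamma r^2$$
except with probability $e^{-\Omega(m)}$. We add this requirement to typicality.

Comparing the sum of $f$ over $P$ with its sum over $P^*$ gives $G\,\Gamma(P)\ge G(\gamma-o(1))-C_1\gamma r$. Put $F=f(c)/r^2$. Smoothness gives $G\le r\sqrt{2F}$ and
$$f(c')\le f(c)-rG\langle z,e\rangle+\tfrac12r^2\|z\|^2.$$
For bounded $F$, Lemma 2 therefore yields
$$F'-F\le\frac1k\Big(F+\frac12-\gamma\Big(\frac Gr-C_1\Big)+o(1)\Big).$$

Let $K=9C_1^2\kappa$. If $K/2\le F\le K$, then $G/r\ge\sqrt{2F/\kappa}\ge3C_1$. The bracket is then at most $K+\frac12-2C_1\gamma+o(1)$, which is negative for $\gamma\ge5C_1\kappa$. If $F<K/2$, then $F'\le F+O(1/m)\le K$. Initially $F\le\frac12$, so $F\le K$ up to iteration $T$.

Every query thus has value at most $f(c)+rG+r^2/2\le3Kr^2$. Since $r_t^2=e^{-(2+o(1))t/m}$, the theorem follows with $C=27C_1^2$. ∎

The linear dependence of the sample size on $\kappa$ is necessary for the median rule. Since $x^2/(x-1)\ge4$ for $x>1$, we have $\gamma_A^2\ge1+V/(8a_1^2)$. For two eigenvalues of ratio $\kappa$ and equal multiplicities, this reads $\gamma_A^2\ge1+(\kappa-1)^2/32$.

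## 4 Discussions and Conclusions

The covering-sphere learner has VC-dimension $n+1$, but it begins to optimize at $\sqrt{2\pi n}$ samples per iteration. With $k$ positive examples, the squared radius loses a fraction of about $1/k$. Meanwhile, the center moves toward the target by at most about $m/(k\sqrt{2\pi n})$ radii. The number $k$ cancels in the comparison, so no choice of thresholds can make up for a subcritical sample.

The results confirm the suggestion in [1] that accurate classification is unnecessary. The optimal query order is reached by spheres that miss almost all of the sublevel set and violate the one-side-error condition.

Our statements are asymptotic in the dimension, and the upper bounds cover levels down to $\exp(-\exp(n^{1/4}))$. We do not claim convergence as $t\to\infty$ in a fixed dimension. We have not treated the critical values themselves, spheres cut by a domain boundary, mixing with global samples ($\lambda<1$), or functions with local optima such as the Spike functions. The width of the critical window and the critical sizes of other learners remain open.
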